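# Inverse Integer Programming: Which Constraints Can Be Learned Together with the Objective Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitaoka (2025) learns an integer program from optimal decisions by first tightening the constraints as far as the data allow and then fitting the objective. The method assumes that the constraints depend on their parameters through a lattice homomorphism. We ask which families of constraints can be learned together with a linear objective by *any* method, from a number of observations independent of the size of the program. We show that this is possible exactly when the family has finite VC dimension and finite *ordered Radon numbers*, invariants that we introduce. In particular, learnability with two objective weights implies learnability with any number of weights, while learnability with a known objective does not. We then prove a converse to the two-stage approach. If the constraints are semialgebraic and continuous in their parameters, then either no method succeeds, or the data leave only polynomially many tightest feasible regions. In the second case, learning the constraints first reaches error $\varepsilon$ with $\tilde O(D/\varepsilon)$ observations, where $D$ is the number of weights. Neither hypothesis can be dropped.

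## 1. Introduction

Integer programs for scheduling and planning often contain numbers that nobody has recorded, such as priorities, capacities and resource consumptions. Data-driven inverse optimization estimates them from the decisions of an expert. Its output is again a program of the prescribed form, which a planner can read, modify and solve.

Kitaoka (2025) estimates constraints and objective in two stages. A lattice assumption provides a single tightest constraint parameter under which all observed decisions are feasible. The objective is then fitted with that parameter fixed. The assumption is restrictive: it fails, for example, when two unknown capacities have a known total. One might expect that a learner which fits both parts simultaneously would cover much more. This suggests the following question.

> Which families of constraints can be learned together with a linear objective, from a number of observations independent of the size of the program? When is it enough to learn the constraints first?

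Counting parameters does not answer it. Example 7.1 is a 0–1 program with $2n+2$ variables, one unknown scalar in a constraint and one in the objective. Either scalar alone can be learned with a sample size independent of $n$. Learning both requires more than $n/2$ observations.

**Contributions.**

(i) We characterize the learnable families of constraints, with no structural assumption on the family (Theorem 6.1). The criterion is a Helly condition if the objective is known. It is an ordered Radon condition if there are two or more weights.

(ii) For continuous semialgebraic constraints, we prove that whenever some learner succeeds, a list version of the two-stage method succeeds with error $\tilde O(D/N)$ from $N$ observations (Theorem 6.2).

(iii) For thresholds ranging over a compact convex set, we show that closure under componentwise maxima, which is half of the lattice assumption, is necessary and sufficient (Corollary 6.3).

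(iv) We exhibit a learnable family for which learning the constraints first fails (Example 7.3).

Table 1 compares these results with the closest guarantees known to us.

*Table 1. Finite-sample guarantees (C: unknown constraints; O: unknown objective).*

| Reference | C | O | Constraints | Result |
|---|---|---|---|---|
| **This paper** | ✓ | ✓ | arbitrary family | necessary and sufficient condition |
| Kitaoka (2025) | ✓ | ✓ | lattice homomorphism | bound on the suboptimality loss |
| Fatemi et al. (2026) | × | ✓ | known | tight rate $D/N$ |
| Jabbari et al. (2016), §3 | ✓ | × | fixed polytope | bound linear in the number of edges |

## 2. Related Work

**Inverse optimization.** With known constraints, the sample size for a linear objective does not depend on the number of decisions (Daniely and Shalev-Shwartz, 2014; Fatemi et al., 2026). Our second stage is a minimum-norm rule of the kind used there. Ren et al. (2025) learn constraints under a known objective, and Aswani et al. (2018) prove asymptotic consistency for convex programs. Kitaoka's first stage is a closure algorithm (cf. Natarajan, 1987). Our list of tightest regions corresponds to the specific boundary of a version space (Mitchell, 1982).

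**Proper learning.** Because its output must have the prescribed form, inverse optimization is a proper multiclass learning problem. Daniely and Shalev-Shwartz (2014) showed that such problems can be unlearnable even when prediction is easy, and Lemma C.1 adapts their argument. Asilis et al. (2025) give obstacles to characterizing proper multiclass learnability in general. Ben-David et al. (2026) characterize proper binary classification from positive examples, where there is no objective and each test point is a single example. To pass from a Helly bound to a learner, we combine the compression argument of Moran and Yehudayoff (2016) with the Helly projection of Kane et al. (2019) and Bousquet et al. (2020).

**Abstract convexity.** The inequality between Helly and Radon numbers is due to Levi (1951). Jamison-Waldner (1981) iterated Radon partitions to obtain Tverberg partitions. That iteration does not preserve consecutive blocks, which we need. Our ordered Radon number also differs from the strong Radon number of Cho et al. (2026): for intervals on a line, theirs is finite and ours is infinite. Theorem 5.1 is in the spirit of the sunflower lemma of Erdős and Rado (1960). Our lower bound parallels Shelah's (1971) theorem that the order property implies the finite cover property.

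## 3. Background

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\Delta^{D-1}$ for the probability simplex in $\mathbb R^D$. Proofs are given in the appendices.

### 3.1. Inverse Optimization

A *template* is a map $g\colon Z\times\Phi\to\mathbb R^J$, where $Z$ and $\Phi$ are arbitrary sets. An element of $Z$ is called a *descriptor*; it collects the quantities on which the unknown constraints act. The *region* of a parameter $\phi\in\Phi$ is
$$C_\phi=\{z\in Z\mid g(z,\phi)\le 0\}.$$
We assume that some region is nonempty. Let $d$ be the VC dimension of $\{C_\phi\}_{\phi\in\Phi}$. The main example in Kitaoka (2025) is the *threshold template*, where $Z=\mathbb R^J$, $\Phi\subset\mathbb R^J$ and $g(z,\phi)=z+\phi$.

An *instance* consists of a finite state set $\mathcal S$, finite decision sets $\mathcal X(s)$, features $f(x,s)\in\mathbb R^D$ and descriptors $h(x,s)\in Z$. The sets $\mathcal X(s)$ encode the known constraints of a bounded integer program. A *model* is a pair $(\theta,\phi)\in\Delta^{D-1}\times\Phi$, and its forward problem is
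$$\mathbf{FOP}(\theta,\phi,s)=\operatorname*{arg\,max}_{x\in\mathcal X(s)}\{\theta^\top f(x,s)\mid h(x,s)\in C_\phi\}.$$
The case $D=1$ is that of a known objective.

A model *reproduces* an observation $(s,x)$ if $x$ is optimal and every optimal decision has features $f(x,s)$. The *rivals* of $(s,x)$ are the pairs
$$(z,v)=\bigl(h(x',s),\,f(x',s)-f(x,s)\bigr),\qquad x'\in\mathcal X(s),\quad v\ne0.$$
A model *admits* a pair $(z,v)$ if $z\in C_\phi$ and $\theta^\top v\ge0$. It admits the pair *strictly* if moreover $\theta^\top v>0$. Thus
$$(\theta,\phi)\text{ reproduces }(s,x)\iff h(x,s)\in C_\phi\text{ and no rival of }(s,x)\text{ is admitted}.\tag{3.1}$$

### 3.2. Problem Setting

An *expert* consists of a true model, a distribution on $\mathcal S$, and decisions $\hat x(s)$ that the true model reproduces at every state of positive probability. This incorporates the uniqueness condition of Kitaoka (2025, Assumption 3.3).

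A *learner* knows the instance, receives $N$ independent observations $(S,\hat x(S))$, and outputs a model. It may be randomized. The *error* of a model is the probability that it fails to reproduce a fresh observation.

**Definition 3.1.** Let $N_D(\varepsilon,\delta)$ be the least $N$ such that every instance with $D$ features has a learner which, for every expert, attains error at most $\varepsilon$ with probability at least $1-\delta$. The template is *$D$-learnable* if $N_D(\varepsilon,\delta)<\infty$ for all $\varepsilon,\delta\in(0,1)$.

All our lower bounds count only states at which $\hat x(s)\notin\mathbf{FOP}(\theta,\phi,s)$. The results are therefore unchanged if the error is the probability that the penalized suboptimality loss used by Kitaoka (2025) is positive.

### 3.3. Learning Constraints

For a nonempty finite set $P\subset Z$, let $\Phi_P=\{\phi\mid P\subset C_\phi\}$. We call $P$ *consistent* if $\Phi_P\neq\emptyset$. It represents descriptors that have been observed to be feasible.

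Given a consistent $P$, a set $A\subset Z$ is *excludable* if each finite subset of $A$ is disjoint from $C_\phi$ for some $\phi\in\Phi_P$. By Zorn's lemma, every excludable set lies in a maximal one. We call the complement of a maximal excludable set a *tightest region*. On each finite subset of $Z$, it agrees with some $C_\phi$, $\phi\in\Phi_P$.

**Definition 3.2.** Let $P$ be consistent.

1. The *width* $w(P)$ is the number of tightest regions. Equivalently, it is the supremum of the sizes of finite families of excludable sets whose pairwise unions are not excludable.
2. The *Helly number* $\eta(P)$ is the supremum of the sizes of minimal non-excludable sets, or $0$ if there are none.
3. The *ordered Radon number* $r(P)$ is the least $r\ge2$ such that, for any excludable sets $A_1,\dots,A_r$, there is $i\in[r-1]$ for which
$$(A_1\cap\dots\cap A_i)\cup(A_{i+1}\cap\dots\cap A_r)\tag{3.2}$$
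is excludable.

Each may be infinite. Let $w_k$, $\eta_k$ and $r_k$ be their suprema over consistent $P$ with $|P|\le k$.

In items 1 and 3 it suffices to consider finite excludable sets, because non-excludability has finite witnesses. The property in item 3 persists for all $r\ge r(P)$.

To explain the name, call the sets $\{\phi\in\Phi_P\mid C_\phi\cap A=\emptyset\}$ convex. For finite $Z$, item 3 says that every sequence of $r$ parameters has a prefix and a complementary suffix whose convex hulls meet.

**Proposition 3.3.** *For every consistent $P$, we have $\eta(P)+1\le r(P)\le w(P)+1$. If $\Phi\subset\mathbb R^p$ is a lattice and each $g(z,\cdot)$ is a lattice homomorphism, then $w(P)=1$, $r(P)=2$ and $d\le p$.*

## 4. Proposed Method

We replace the single tightest parameter by a list.

**Algorithm 1** (listing the tightest regions, then fitting the objective). The input consists of $k+n$ observations.

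1. Let $P$ be the set of descriptors of the first $k$ observed decisions. Let $Z_0$ be the finite range of $h$.
2. List one parameter $\phi\in\Phi_P$ for each inclusion-minimal member of $\{C_\phi\cap Z_0\mid\phi\in\Phi_P\}$.
3. For each listed $\phi$, minimize $\|y\|_2$ subject to $y\ge0$, $\mathbf 1^\top y\ge1$, and $y^\top v\le-1$ for all rivals $(z,v)$ of the last $n$ observations with $z\in C_\phi$.
4. Return $(y/\mathbf 1^\top y,\phi)$ for the first listed $\phi$ whose problem is feasible.

**Theorem 4.1.** *Suppose that $d<\infty$ and that $w_k<\infty$ for all $k$. Then Algorithm 1 attains error at most $\varepsilon$ with probability at least $1-\delta$ for*
$$k=O\!\left(\frac{d\log(2/\varepsilon)+\log(2/\delta)}{\varepsilon}\right),\qquad n=O\!\left(\frac{D\log(2/\varepsilon)+\log(2w_k/\delta)}{\varepsilon}\right).$$

Call a learner *constraints-first with list size $L$* if it takes its output $\phi$ from a list of at most $L$ parameters, computed from the instance and the observed descriptors alone. Finite width is necessary for any such method.

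**Proposition 4.2.** *Let $\varepsilon<1/k$. If every instance has a constraints-first learner with list size $L$, error $\varepsilon$ and confidence $1-\delta$, then $L\ge(1-\delta)w_k$, whatever the sample size.*

## 5. Theory of Ordered Radon Numbers

When the width is infinite, no bounded list is available. The following structure theorem takes its place.

**Theorem 5.1.** *For every $r\ge2$ there are an integer $c=c(r)$ and a function $M_r$ with the following property. If $r(P)\le r$, then for every $m$, any sequence of $M_r(m)$ excludable sets has $m$ terms such that the set of points lying in at least $c$ of them is excludable.*

This property characterizes finiteness of $r(P)$: take $m=2c$ and cut the sequence after the $c$-th selected term. What matters for learning is that $c$ does not depend on $m$. We can therefore choose $m$ large compared with the number of weights.

Call a finite set $V\subset Z\times\mathbb R^D$ *blocking* for $P$ if every model with $\phi\in\Phi_P$ admits some element of $V$.

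**Proposition 5.2.** *If $r(P)\le r$, then every minimal blocking set has fewer than $M_r(D(c(r)+1))$ elements.*

## 6. Statistical Learning Theory

Our first main result applies to every template.

**Theorem 6.1.**

1. *A template is $1$-learnable if and only if $d<\infty$ and $\eta_k<\infty$ for all $k$.*
2. *For each $D\ge2$, a template is $D$-learnable if and only if $d<\infty$ and $r_k<\infty$ for all $k$.*

*In particular, a $2$-learnable template is $D$-learnable for every $D$.*

The three invariants of Proposition 3.3 thus govern three tasks. The Helly number governs learning with a known objective, the ordered Radon number governs joint learning, and the width governs learning the constraints first. Section 7 shows that the three tasks differ. Our second main result is that the last two coincide under mild regularity assumptions.

**Theorem 6.2.** *Suppose that $Z$, $\Phi$ and $g$ are semialgebraic and that $g(z,\cdot)$ is continuous for each $z$. For each $D\ge2$, the following are equivalent.*

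(a) *The template is $D$-learnable.*

(b) *Every consistent $P$ has finitely many tightest regions.*

(c) *There is $\kappa$ such that $w_k\le(k+1)^\kappa$ for all $k\ge1$.*

*If they hold, Algorithm 1 attains error $\varepsilon$ with confidence $1-\delta$ from*
$$O\!\left(\frac{D\log(2/\varepsilon)+\log(2/\delta)}{\varepsilon}\right)$$
*observations, where the constant depends only on the template.*

For $D\geq2$, the rate $1/\varepsilon$ is needed even with known constraints (cf. Fatemi et al., 2026). For thresholds in a convex set, we obtain a direct converse to the lattice assumption.

**Corollary 6.3.** *Let $\Phi\subset\mathbb R^J$ be compact and convex, and let $D\ge2$. The threshold template is $D$-learnable if and only if $\Phi$ is closed under the componentwise maximum $\lor$.*

## 7. Examples

**Example 7.1 (two scalars that cannot be learned together).** Let $\Phi=[0,1]$, $Z=\mathbb R^2$ and $g(z,\phi)=z_1\phi+z_2$. The parameters in $\Phi_P$ that exclude a given $z$ form an interval, so $\eta_k\le2$. Since $d<\infty$, the template is $1$-learnable. If $\phi$ is known instead, Theorem 4.1 applies with $w_k=1$.

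For joint learning, take binary variables $y^\pm$ and $x_1^\pm,\dots,x_n^\pm$. In state $(j,a)\in[n]\times\{0,1\}$, the known constraints are
$$y^++y^-\le1,\qquad x_l^\pm\le y^\pm\quad(l\in[n]),\qquad x_j^\pm=(1-a)y^\pm .$$
Put $m=2^n-1$, $\sigma=y^+-y^-$ and $I=\sum_l2^{l-1}(x_l^+-x_l^-)$. The forward problem is
$$\text{maximize }\ I-m\theta_1\sigma+\tfrac34(y^++y^-)\quad\text{subject to }\ I\le m\phi\sigma .$$
Since $\theta_1+\theta_2=1$, this is an instance with $D=2$.

A nonzero decision amounts to a sign $\sigma$ and an integer $i\in[0,m]$ whose $j$-th bit differs from $a$. It is feasible if $\sigma(i-m\phi)\le0$, and its value is $\sigma(i-m\theta_1)+\frac34$.

For an integer $u\in[0,m]$ with bits $u_j$, let the expert have $\phi=\theta_1=u/m$, with states uniform on $\{(j,u_j)\mid j\in[n]\}$. Every feasible nonzero decision has $i\ne u$ and hence value at most $-\frac14$. So the expert always chooses $0$.

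Now take any model, and let $i$ be an integer nearest to $m\theta_1$. One of the two signs makes $(\sigma,i)$ satisfy the unknown constraint, with value at least $\frac14$. The model therefore fails at every state $(j,u_j)$ with $i_j\ne u_j$. If $u$ is uniformly random and $N\le n/2$, at least half of its bits are unseen. The error is then at least $\frac14$ with probability at least $\frac12$.

**Example 7.2 (capacities).** Two unknown nonnegative real capacities with a known positive total give a segment $\Phi$ that is not closed under $\lor$. This template is not $2$-learnable. On the other hand, suppose that $\Phi$ is a union of $L$ lattices, one for each operating mode. Then the threshold template has $w_k\le L$ and $d\le J$. It is learnable although $\Phi$ need not be a lattice.

**Example 7.3 (a forbidden time slot).** Let $Z=\Phi=\mathbb Z$ and $g(z,\phi)=1-|z-\phi|$, so that $C_\phi=\mathbb Z\setminus\{\phi\}$. Here $d=1$, and the excludable sets are $\emptyset$ and the singletons outside $P$. Hence $w(P)=\infty$.

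However, $r(P)\le3$. If $A_2=A_3$, cut after $A_2$. Otherwise $A_2\cap A_3=\emptyset$, and we cut after $A_1$. The template is thus learnable for every $D$, but not by a constraints-first learner with bounded list size.

This template is continuous and not semialgebraic. The same argument applies to $Z=\Phi=\mathbb R$ with $g$ the indicator of $z=\phi$, which is semialgebraic and not continuous. So Theorem 6.2 needs both hypotheses.

## 8. Conclusion

The VC dimension and the ordered Radon numbers determine which constraints can be learned together with a linear objective. For continuous semialgebraic templates, fitting both parts simultaneously does not enlarge the learnable class. It suffices to let the first stage return all tightest regions.

Our results concern finite instances and the probability of reproducing a decision. They do not address running time or the expected size of the suboptimality loss. The general upper bound behind Theorem 6.1 uses Ramsey's theorem and is very large. We do not know whether it can be made polynomial in $d$, $D$ and $r_k$.

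## Appendix A. Learning Constraints

**Proof of Proposition 3.3.** Suppose that a minimal non-excludable set $B$ has distinct elements $b_1,\dots,b_r$, where $r=r(P)$. For $A_i=B\setminus\{b_i\}$, every set (3.2) equals $B$, a contradiction. This proves the first inequality. Among $w(P)+1$ excludable sets, there are $i<j$ with $A_i\cup A_j$ excludable. Cutting after $A_i$ proves the second.

In the lattice case, $C_{\phi\lor\phi'}=C_\phi\cap C_{\phi'}$. Hence the union of two excludable sets is excludable, so $w(P)=1$ and $r(P)=2$. Suppose that $z_1,\dots,z_{p+1}$ are shattered, and let $\phi_i$ exclude only $z_i$ among them. The join of $p+1$ vectors in $\mathbb R^p$ is unchanged if a suitable $\phi_i$ is omitted. Its region then both contains and omits $z_i$, which is impossible. ∎

We use two standard facts about a family of sets of VC dimension $d$ and an arbitrary distribution (see Shalev-Shwartz and Ben-David, 2014).

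- **(V1)** With probability at least $1-\delta$, an independent sample of size $O((d\log(2/\varepsilon)+\log(2/\delta))/\varepsilon)$ meets every member of measure greater than $\varepsilon$.
- **(V2)** There is a sample, of size depending only on $d$ and $\varepsilon$, whose frequencies approximate the measures of all members within $\varepsilon$.

Let $k$ be as in Theorem 4.1 and $P$ as in Algorithm 1. Apply (V1) to the complements of the regions. With probability at least $1-\delta/2$,
$$\mathbb P\bigl(h(\hat x(S),S)\notin C_\phi\bigr)\le\varepsilon/2\quad\text{for all }\phi\in\Phi_P.\tag{A.1}$$

Call a model *bad* if it admits a rival of a fresh observation with probability greater than $\varepsilon/2$. By (3.1), on the event (A.1), a model with $\phi\in\Phi_P$ that is not bad has error at most $\varepsilon$.

We bound the probability of a bad output by the compression argument of Littlestone and Warmuth (1986). Fix $P$, and suppose that a model is a function of $i$ specified observations among the last $n$. By independence,
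$$\mathbb P(\text{it is bad and admits no rival of the other }n-i\text{ observations})\le(1-\varepsilon/2)^{n-i}.\tag{A.2}$$

**Proof of Theorem 4.1.** The complements in $Z_0$ of the listed regions are excludable. Their pairwise unions are not, by minimality. So the list has at most $w_k$ entries.

Some listed $\phi$ satisfies $C_\phi\cap Z_0\subset C_{\phi^{\mathrm{true}}}$. For this $\phi$, every rival in line 3 has $(\theta^{\mathrm{true}})^\top v<0$. A large multiple of $\theta^{\mathrm{true}}$ is then feasible, so the algorithm returns a model. That model admits no rival of the last $n$ observations.

Let $y^*$ solve line 3 for the returned $\phi$. Each observation imposes a convex set on $y$. These $n$ sets all contain $y^*$, and they have no common point in
$$\{y\ge0\mid \mathbf 1^\top y\ge1,\ \|y\|_2<\|y^*\|_2\}.$$
By Helly's theorem, at most $D$ of them already have no common point there. Thus $y^*$ is the unique solution of line 3 for at most $D$ of the observations. By (A.2), the output is bad with probability at most
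$$w_k\sum_{i\le D}\binom ni(1-\varepsilon/2)^{n-i}\le w_k(en/D)^De^{-\varepsilon(n-D)/2}.$$
This is at most $\delta/2$ for the stated $n$. ∎

**Proof of Proposition 4.2.** Let $|P|\le k$, and let $A_1,\dots,A_m$ be finite excludable sets whose pairwise unions are not excludable. The states are the pairs $(i,z_0)\in[m]\times P$. Such a state offers a default decision with descriptor $z_0$ and features $0$. For each $z\in A_i$, it also offers a decision with descriptor $z$ and features $\mathbf 1$.

Expert $i$ has a parameter in $\Phi_P$ that excludes $A_i$, and its states are uniform on $\{i\}\times P$. It always chooses the default, so the distribution of the list does not depend on $i$. To have error below $1/k$ for expert $i$, a parameter must lie in $\Phi_P$ and exclude $A_i$. No parameter does this for two values of $i$. Summing the success probabilities gives $m(1-\delta)\le L$. ∎

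## Appendix B. Theory of Ordered Radon Numbers

For a nonempty index set $I$, write $A(I)=\bigcap_{i\in I}A_i$. Write $I<I'$ if $\max I<\min I'$.

**Proof of Theorem 5.1.** We prove the following two statements for every $q\ge2$. All lengths depend only on $r$, $q$ and $m$.

- **(a$_q$)** There is $T_q$, depending only on $r$ and $q$, such that every sequence of $T_q$ excludable sets can be cut into nonempty consecutive blocks $I_1<\dots<I_q$ with $\bigcup_bA(I_b)$ excludable.
- **(b$_q$)** For every $m$, each sufficiently long sequence of excludable sets has a subsequence of length $m$ in which $\bigcup_bA(I_b)$ is excludable for *all* $I_1<\dots<I_q$ of size $T_q$ each.

Statement (a$_2$) holds with $T_2=r$.

*(a$_q$) implies (b$_q$).* Color each $T_q$-element set of indices by the block sizes $(n_1,\dots,n_q)$ of one cut provided by (a$_q$). Ramsey's theorem gives a subsequence of length $m$ on which the color is constant. Given $I_1<\dots<I_q$ in this subsequence, choose $I_b'\subset I_b$ of size $n_b$. Then $\bigcup_bA(I_b')$ is excludable, and it contains $\bigcup_bA(I_b)$.

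*(b$_2$) and (a$_q$) imply (a$_{q+1}$).* Use (b$_2$) to find a subsequence of length $r(T_q+1)$. Cut it into blocks $K_0<K_1<\dots<K_{T_q}$ of size $r$. The sets
$$B_j=A(K_0)\cup A(K_j),\qquad j\in[T_q],$$
are excludable. Applying (a$_q$) to them gives $I_1<\dots<I_q$ such that
$$\bigcup_{b=1}^q\bigcap_{j\in I_b}B_j=A(K_0)\cup\bigcup_{b=1}^qA\Bigl(\bigcup_{j\in I_b}K_j\Bigr)$$
is excludable. The right side involves $q+1$ index sets in increasing order. Enlarge them to consecutive blocks covering the original sequence. This only shrinks the union, so (a$_{q+1}$) follows.

Now put $c=rT_r$, and take a subsequence of length $m$ as in (b$_r$). Let $A^*$ be the set of points lying in at least $c$ of its terms. Take $z_1,\dots,z_r\in A^*$, with repetitions allowed.

Scan the subsequence from the left until, for some unassigned $j$, the point $z_j$ has occurred in $T_r$ terms since the last cut. Assign these terms to one such $j$, cut there, and continue. Each round passes at most $T_r$ occurrences of each unassigned point. Since every point occurs at least $rT_r$ times, all $r$ rounds can be completed.

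We obtain $I_1<\dots<I_r$ of size $T_r$ with $\{z_1,\dots,z_r\}\subset\bigcup_bA(I_b)$. So every subset of $A^*$ with at most $r$ points is excludable. Since $\eta(P)<r$, the set $A^*$ is excludable. ∎

**Proof of Proposition 5.2.** Put $m=D(c+1)$ and $M=M_r(m)$. Suppose that a minimal blocking set $V$ contains distinct elements $e_1,\dots,e_M$. For each $i$, minimality gives a model $(\theta^i,\phi^i)$ with $\phi^i\in\Phi_P$ that admits no element of $V\setminus\{e_i\}$.

Apply Theorem 5.1 to the sets $Z\setminus C_{\phi^i}$. This selects $m$ indices and gives an excludable set $A^*$. Choose $\phi^*\in\Phi_P$ excluding the finitely many points of $A^*$ that occur in $V$.

The $m$ selected weights lie in an affine space of dimension $D-1$. By the centerpoint theorem, their convex hull contains a point $\theta^*$ such that every closed halfspace containing $\theta^*$ contains at least $m/D=c+1$ of them, counted with multiplicity.

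Since $V$ is blocking, $(\theta^*,\phi^*)$ admits some $(z,v)\in V$. Then $z\notin A^*$, so at most $c-1$ selected models exclude $z$. At least $c+1$ of them satisfy $(\theta^i)^\top v\ge0$. Hence the models of two different indices $i,i'$ admit $(z,v)$. This forces $e_i=(z,v)=e_{i'}$, a contradiction. ∎

## Appendix C. Statistical Learning Theory

### C.1. Necessity in Theorem 6.1

We use the following observation. Suppose that $u$ is uniform on $\{0,1\}^n$ and that at most $n/2$ of its coordinates, chosen independently of $u$, are revealed. By symmetry of the unseen bits,
$$\text{any guess of }u\text{ is wrong in at least }n/4\text{ coordinates with probability at least }1/2.\tag{C.1}$$

**Lemma C.1.** *Let $P$ be consistent with $|P|\le k$. Suppose that there are $2^n$ indexed models with parameters in $\Phi_P$, and a finite set $V\subset Z\times\mathbb R^D$, such that*

1. *each element of $V$ is admitted by at most one of these models;*
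2. *every model with $\phi\in\Phi_P$ strictly admits some element of $V$.*

*Then $N_D(\varepsilon,\delta)>n/2$ whenever $\varepsilon<\min(1/k,1/4)$ and $\delta<1/2$.*

*Proof.* Denote the models by $\mu_u$, $u\in\{0,1\}^n$. The states are the triples $(j,a,z_0)\in[n]\times\{0,1\}\times P$. Such a state offers a default decision with descriptor $z_0$ and features $0$. It also offers a decision with descriptor $z$ and features $v$ for every $(z,v)\in V$ that is admitted by no $\mu_u$ with $u_j=a$.

Expert $u$ has model $\mu_u$, and its states are uniform on the triples $(j,u_j,z_0)$. At these states the default is its unique optimum. Let $u$ be uniformly random. An observation then reveals only one coordinate of $u$.

Let $(\theta,\phi)$ be the output of a learner with $N\le n/2$. If $\phi\notin\Phi_P$, its error is at least $1/k$. Otherwise it strictly admits some $e\in V$. Let $u'$ index the model that admits $e$, or be arbitrary if there is none. The decision $e$ is offered in $(j,a,z_0)$ whenever $a\ne u'_j$, and there the default is not optimal for the output. So the error is at least $|\{j\mid u_j\ne u'_j\}|/n$.

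By (C.1), the error is at least $\min(1/k,1/4)$ with probability at least $1/2$. The same therefore holds for some fixed $u$. ∎

*Infinite VC dimension.* Let $z_0,\dots,z_n$ be shattered. In a uniformly random state $j\in[n]$, offer two decisions whose descriptors and features are $(z_0,0)$ and $(z_j,\mathbf 1)$. Let the true region contain $z_0$ and a uniformly random subset of the other points. To make the observation at $j$ optimal, a model must decide correctly whether $z_j$ is feasible. By (C.1), $N_D(1/5,1/3)>n/2$ for every $n$.

*Infinite Helly number.* Suppose that $\eta_k=\infty$. For each $n$, take $P$ with $|P|\le k$ and a minimal non-excludable set $B$ with $|B|\ge2^n$. For each $z\in B$, some parameter in $\Phi_P$ excludes $B\setminus\{z\}$. Lemma C.1 applies to $2^n$ of these parameters, with any weights and $V=B\times\{\mathbf 1\}$.

*Infinite ordered Radon number.* Suppose that $D\ge2$ and $r_k=\infty$. For $m=2^n\geq2$, take $P$ with $|P|\le k$ and finite excludable sets $A_1,\dots,A_m$ such that no $L_i\cup R_i$ is excludable, where
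$$L_i=A_1\cap\dots\cap A_i,\qquad R_i=A_{i+1}\cap\dots\cap A_m,\qquad i\in[m-1].$$
Define $\tau(\theta)=1+(m-1)\theta_1$, which maps the simplex onto $[1,m]$. Let $\mu_j$ be a model with $\tau=j$ whose parameter lies in $\Phi_P$ and excludes $A_j$.

On the simplex, every affine function is linear. So there are vectors $v_i^\pm$ with
$$\theta^\top v_i^-=i+\tfrac32-\tau(\theta),\qquad\theta^\top v_i^+=\tau(\theta)-i+\tfrac12 .$$
Put $V=\bigcup_i\bigl((L_i\times\{v_i^-\})\cup(R_i\times\{v_i^+\})\bigr)$.

If $\mu_j$ admits an element of $L_i\times\{v_i^-\}$, then $j>i$ and $j\le i+\frac32$, so $j=i+1$. If it admits an element of $R_i\times\{v_i^+\}$, then $j\le i$ and $j\ge i-\frac12$, so $j=i$. This gives condition 1.

For any model with $\phi\in\Phi_P$, choose $i\in[m-1]$ with $\tau(\theta)\in[i,i+1]$. Both $\theta^\top v_i^\pm$ are positive, and $C_\phi$ meets $L_i\cup R_i$. This gives condition 2.

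In each case $n$ is arbitrary while $\varepsilon$ and $\delta$ stay fixed, so the template is not learnable. ∎

### C.2. Sufficiency in Theorem 6.1

Use the first $k$ observations to obtain $P$ as in (A.1). Minimal blocking sets for $P$ have at most $H$ elements, for some $H\ge1$ independent of the instance and of $P$. For $D\ge2$, this is Proposition 5.2 with $r=r_k$. For $D=1$, the elements of a minimal blocking set have distinct descriptors, which form a minimal non-excludable set. So $H=\max(1,\eta_k)$ suffices.

The set of pairs admitted by a model is $C_\phi\times\{v\mid\theta^\top v\ge0\}$. These sets form a family whose VC dimension is bounded in terms of $d$ and $D$. The same holds for the dual family, since a family of VC dimension $d'$ has dual VC dimension less than $2^{d'+1}$ (Assouad, 1983).

Fix a rule $\mathrm{Fit}$ that assigns to a tuple of observations a model with $\phi\in\Phi_P$ admitting none of their rivals. For observations of the expert, the true model shows that one exists. Let $V$ be the set of rivals of the remaining $n$ observations, and put $\beta=1/(4H)$.

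We claim that there are $a$ and $b$, depending only on $d$, $D$ and $H$, and $b$ tuples of $a$ observations each from this sample, such that
$$\text{each element of }V\text{ is admitted by at most }b/(2H)\text{ of the }b\text{ fitted models}.\tag{C.2}$$
This is trivial if $V=\emptyset$. Otherwise let $\nu$ be any distribution on $V$. By (V1), some $a$ rivals meet every admitted set of $\nu$-measure greater than $\beta$. Apply $\mathrm{Fit}$ to $a$ observations containing these rivals. The resulting model admits $\nu$-measure at most $\beta$. By the minimax theorem for finite games, there is a distribution on $a$-tuples whose fitted model admits each element of $V$ with probability at most $\beta$. Applying (V2) to the dual family, with accuracy $\beta$, gives (C.2).

Next we turn any $b$ fitted models into one model. Let $V'$ be the set of all rivals occurring anywhere in the instance that are admitted by at most $b/(2H)$ of them. For any $H$ or fewer elements of $V'$, at least half of the $b$ models admit none. So $V'$ contains no minimal blocking set, and is therefore not blocking. Choose, by a fixed rule, a model with $\phi\in\Phi_P$ that admits no element of $V'$.

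For fixed $P$, this model is a function of $ab$ observations. By (C.2), for some choice of these observations we have $V\subset V'$. The learner outputs the model for such a choice. By (A.2), the output is bad with probability at most
$$n^{ab}(1-\varepsilon/2)^{n-ab}.$$
This is below $\delta/2$ for a value of $n$ independent of the instance. Together with (A.1), this completes the proof of Theorem 6.1. ∎

### C.3. Proof of Corollary 6.3

If $\Phi$ is closed under $\lor$, the proof of Proposition 3.3 gives $w_k=1$ and $d\le J$. So Theorem 4.1 applies.

Otherwise take $\phi,\phi'\in\Phi$ with $u=\phi\lor\phi'\notin\Phi$, and let $P=\{-u\}$. Then $\Phi_P=\{\psi\in\Phi\mid\psi\le u\}$ is compact and convex. Each of its points lies below a maximal element. A greatest element would equal $u$, so there are at least two maximal elements $\psi^1,\psi^2$.

In fact there are infinitely many. The points $(1-t)\psi^1+t\psi^2$ with $t\in(0,1)$ are not below $\psi^1$. If there were finitely many maximal elements, a fixed one other than $\psi^1$ would dominate these points along a sequence $t\to0$. It would then dominate $\psi^1$, a contradiction.

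Take distinct maximal elements $\psi^1,\dots,\psi^m$, and put $A_j=Z\setminus C_{\psi^j}$. Let $B$ be any of the sets (3.2) for this sequence. Each $\psi\in\Phi_P$ dominates at most one $\psi^j$, and so does $\psi+\xi\mathbf 1$ for small $\xi>0$. Hence $z=-\psi-\xi\mathbf 1$ lies in all but at most one $A_j$, and thus in $B$.

This $z$ is feasible for every parameter near $\psi$. By compactness, some finite subset of $B$ meets $C_\psi$ for all $\psi\in\Phi_P$. So $B$ is not excludable. Since $m$ is arbitrary, $r(P)=\infty$, and Theorem 6.1 applies. ∎

## Appendix D. Semialgebraic Templates

We use the following results. For (S1)–(S4), see van den Dries (1998).

- **(S1)** A set defined by a first-order formula from semialgebraic sets is semialgebraic. A semialgebraic family has finite VC dimension.
- **(S2)** A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A semialgebraic map on an interval is continuous outside a finite set. An infinite semialgebraic set contains an injective semialgebraic image of $(0,1)$.
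- **(S3)** A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic equivalence relation has a semialgebraic set of representatives, uniformly in parameters.
- **(S4)** The finite members of a semialgebraic family have uniformly bounded size.
- **(S5)** For a fixed number of variables and a fixed degree, any $k$ polynomials have an adapted cylindrical decomposition with $(k+1)^{O(1)}$ cells (Basu et al., 2006, Chapter 11).
- **(S6)** The closure of a semialgebraic family of subsets of $\mathbb R^q$, in the product topology of $\{0,1\}^{\mathbb R^q}$, is a semialgebraic family (van den Dries, 2005).

### D.1. Twin Classes

A *complex* on a set $Y$ is a nonempty family of finite subsets of $Y$, called faces, that is closed under taking subsets. Its *width* is the supremum of the sizes of finite families of faces whose pairwise unions are not faces. Points $y,y'$ are *twins* if, for every finite $A\subset Y$, the set $A\cup\{y\}$ is a face exactly when $A\cup\{y'\}$ is.

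**Lemma D.1.** *If a complex has width $w$ and $t$ twin classes, then $w\le2^t$ and $t\le2^w$. In particular, one is finite exactly when the other is. If all minimal non-faces have at most $r$ elements, then any two non-twins are distinguished by a nonempty set $A$ with $|A|\le r$.*

*Proof.* Adding to a face a twin of one of its elements gives a face. So two faces that meet the same twin classes have a face as their union. Hence $w\le2^t$.

Given finitely many pairwise non-twins, take a finite $Y_0$ containing them and a distinguishing set for each pair. There are at most $w$ maximal faces within $Y_0$. If $A\cup\{y'\}$ is a face and $A\cup\{y\}$ is not, a maximal face containing $A\cup\{y'\}$ omits $y$. So the given points lie in distinct collections of maximal faces, and $t\le2^w$.

In the same situation, let $B\subset A\cup\{y\}$ be a minimal non-face. Then $y\in B$, and $(B\setminus\{y\})\cup\{y'\}$ distinguishes $y$ from $y'$. ∎

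### D.2. Finite Ordered Radon Number Implies Finite Width

Assume the hypotheses of Theorem 6.2, and fix $P$ with $r=r(P)<\infty$. By Proposition 3.3, a set is excludable as soon as all its subsets of size at most $r$ are. We first treat descriptors along a curve.

**Lemma D.2.** *Let $\gamma\colon[0,1]\to Z$ be semialgebraic, not necessarily continuous. The finite excludable subsets of $\gamma([0,1])$ form a complex of finite width.*

*Proof.* For $\phi\in\Phi_P$, put $G_\phi=\{t\in[0,1]\mid\gamma(t)\notin C_\phi\}$.

*Step 1: the set $E$ of points that are isolated in some $G_\phi$ is finite.* The set $E$ is semialgebraic, so otherwise it contains an interval. By (S3) and the continuity of $g$ in $\phi$, there are semialgebraic maps $\phi(t)\in\Phi_P$ and $\rho(t)>0$ on this interval such that $t$ is an isolated point of $G_{\phi(t)}$ and
$$t\in G_\psi\quad\text{for all }\psi\in\Phi_P\text{ with }\|\psi-\phi(t)\|<\rho(t).$$
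Choose an interior point $t$ at which both maps are continuous. For all $t'$ near $t$, we have $\|\phi(t)-\phi(t')\|<\rho(t')$, and hence $t'\in G_{\phi(t)}$. This contradicts the isolation of $t$.

For $\lambda\in(0,1)$, a *$\lambda$-block* is either a singleton from $E$ or a closed subinterval of $[0,1]$ of length $\lambda$. Let $\mathcal K_\lambda$ be the complex on the set of $\lambda$-blocks whose faces are the finite collections with union $U$ such that $\gamma(U)$ is excludable.

*Step 2: each $\mathcal K_\lambda$ has finite width.* After redundant intervals are removed, the union of a face consists of points of $E$ and at most $2/\lambda$ intervals of length $\lambda$. Take sufficiently many faces. By the pigeonhole principle and repeated passage to monotone subsequences, we find $r$ of them, with unions $U_1,\dots,U_r$, such that:

- they use the same points of $E$ and the same number of intervals;
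- for each $l$, the left endpoints $a_1,\dots,a_r$ of their $l$-th intervals are monotone and lie within $\lambda$ of one another.

Suppose that $a_1\le\dots\le a_r$. The first $i$ of these intervals intersect in $[a_i,a_1+\lambda]$, and the others intersect in $[a_r,a_{i+1}+\lambda]$. Since $a_r\le a_1+\lambda$, these two sets have union $[a_i,a_{i+1}+\lambda]$. This contains both the $i$-th and the $(i+1)$-th interval. The nonincreasing case is symmetric. Therefore, for every $i\in[r-1]$,
$$U_i\cup U_{i+1}\subset(U_1\cap\dots\cap U_i)\cup(U_{i+1}\cap\dots\cap U_r).$$
Apply the definition of $r(P)$ to $\gamma(U_1),\dots,\gamma(U_r)$. For some $i$, the set $\gamma(U_i\cup U_{i+1})$ is excludable. So two of the faces have a face as their union.

*Step 3: the bound is independent of $\lambda$.* Minimal non-faces of $\mathcal K_\lambda$ have at most $r$ elements. Whether a tuple of blocks of fixed length is a face is a first-order condition in the blocks and $\lambda$, because it suffices to test $r$ points at a time. By Lemma D.1, the twin relation of $\mathcal K_\lambda$ is therefore semialgebraic, uniformly in $\lambda$. By Step 2, it has finitely many classes for each $\lambda$. By (S3) and (S4), their number is bounded independently of $\lambda$. Hence all $\mathcal K_\lambda$ have width at most some $W$.

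*Step 4: from blocks to points.* Take finite sets $A_1,\dots,A_{W+1}\subset[0,1]$ with excludable images, say $A_i\subset G_{\phi_i}$. No point of $A_i\setminus E$ is isolated in $G_{\phi_i}$. By (S2), for small $\lambda$, each $A_i$ is covered by finitely many $\lambda$-blocks contained in $G_{\phi_i}$. These covers are $W+1$ faces of $\mathcal K_\lambda$, and two of them have a face as their union. Thus $\gamma(A_i\cup A_j)$ is excludable for some $i\ne j$. ∎

**Proposition D.3.** *The width $w(P)$ is finite.*

*Proof.* Suppose not. By Lemma D.1, the complex of finite excludable subsets of $Z$ has infinitely many twin classes, and its twin relation is semialgebraic. By (S2) and (S3), there is a semialgebraic map $\zeta\colon(0,1)\to Z$ that sends distinct points to non-twins.

For a tuple $A\in Z^r$, regarded as a set, put
$$Q_A=\{t\in(0,1)\mid A\cup\{\zeta(t)\}\text{ is excludable}\}.$$
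For any $t<t'$, Lemma D.1 gives some $Q_A$ containing exactly one of them. This $Q_A$ has a boundary point in $[t,t']$. So the semialgebraic set of all boundary points of the sets $Q_A$ is dense in $(0,1)$, and it contains an open interval $I$. By (S3), there is a semialgebraic map $A\colon I\to Z^r$ such that each $u\in I$ is a boundary point of $Q_{A(u)}$.

Let $Y$ be the union of the images of $\zeta$ and of the $r$ coordinates of $A$. By concatenation, $Y$ is the image of one semialgebraic map on $[0,1]$. By Lemmas D.2 and D.1, the complex restricted to $Y$ has finitely many twin classes.

Each $Q_{A(u)}$ is a union of preimages of these classes under $\zeta$. So only finitely many different sets $Q_{A(u)}$ occur. Each has a finite boundary by (S2), yet their boundaries cover $I$. This is a contradiction. ∎

### D.3. Proof of Theorem 6.2

*(a) implies (b).* Theorem 6.1 gives $r(P)<\infty$ for every consistent $P$. Apply Proposition D.3.

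*(b) implies (c).* By (S6) and (S3), the closure of $\{C_\phi\}$ is a semialgebraic family $\{\bar C_\psi\}_{\psi\in\Psi}$ in which distinct parameters give distinct sets. Put $\Psi_P=\{\psi\mid P\subset\bar C_\psi\}$.

The family $\{\bar C_\psi\}_{\psi\in\Psi_P}$ is compact in the product topology. It has the same traces on finite sets as $\{C_\phi\}_{\phi\in\Phi_P}$. Hence a set is excludable exactly when it is disjoint from a member of this family. So the tightest regions are its minimal members, and $w(P)$ is the cardinality of
$$\{\psi\in\Psi_P\mid\text{there is no }\psi'\in\Psi_P\text{ with }\bar C_{\psi'}\subsetneq\bar C_\psi\}.\tag{D.1}$$

Strict inclusion is a fixed semialgebraic relation on $\Psi$. For $|P|\le k$, the formula (D.1) therefore has a fixed number of variables and involves $O(k)$ polynomials of bounded degree. By (S5), it defines a union of $(k+1)^{O(1)}$ cells. The set is finite by (b), so each of these cells is a point. This proves (c).

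*(c) implies (a).* We have $d<\infty$ by (S1), so Theorem 4.1 applies. For the value of $k$ used there, $\log w_k\le\kappa\log(k+1)=O(\log(2/\varepsilon)+\log(2/\delta))$, with a constant depending only on the template. This gives the stated sample size. ∎
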